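# Nonparametric regression with persistent regressors and general error covariance: minimax rates and the limits of pre-whitening

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a difference $m(x_1)-m(x_0)$ of a Hölder regression function. The errors have a known covariance matrix and are independent of the regressors, which form a reversible, diffusion-like Markov chain on a cube whose steps may shrink with the sample size. For Gaussian errors we give an explicit minimax lower bound, valid for every covariance matrix. A two-step estimator attains it under a regularity condition, which we verify for autoregressive, fractional and random effects errors given enough smoothness and mixing. When a scalar reflecting diffusion with Ornstein–Uhlenbeck errors is sampled often enough over a polynomially growing time span, the difference is estimated efficiently at rate $\sqrt n$, while local linear and pre-whitened estimators lose a power of $n$. For stationary errors whose spectral density and its reciprocal are integrable, the worst-case information loss of causal pre-whitening, over Markov regressors with geometrically decaying maximal correlations, is exactly the factor $1/(1-\rho^2)$. Here $\rho$ is the largest linear correlation between the past and the future of the errors.

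*AMS subject classifications:* 62G08, 62G20, 62C20, 62M10

*Keywords:* Generalized least squares; Minimax rate; Markov regressors; Pre-whitening

## 1. Introduction

How much is gained in nonparametric regression by knowing the covariance of the errors? We consider

$$Y_t=m(X_t)+U_t,\quad t=1,\dots,n,\qquad E(U)=0,\quad E(UU')=\Omega. \tag{1}$$

Martins-Filho and Yao [17] studied (1) with dependent regressors and a general parametric $\Omega$. Building on Ruckstuhl et al. [19] and Xiao et al. [25], they whitened the residuals of a pilot fit and smoothed again, which reduces the variance of the local linear estimator by a constant factor. They left open how the covariance is best used.

Better constants have been obtained by Su et al. [21], by Linton and Mammen [15] for time series, and by Wang [24] for the clustered data model of Lin and Carroll [14]. Linton and Wang [16] extended pre-whitening to unit root regressors, and Comte and Neubert [6] studied generalized least squares (GLS) series estimators under common noise. Minimax rates for independent regressors were derived by Yang [26] and Kulik and Raimondo [13]. In this literature, consecutive regressors rarely fall in the same smoothing window. At the other extreme is the fixed equispaced design [9,23], where they almost always do.

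We treat the range between these extremes. The regressor moves randomly by about $\delta$ in each period, and both $\delta$ and $\Omega$ may depend on $n$. The target is the effect of changing the regressor,

$$\psi(m)=m(x_1)-m(x_0).$$

The first contribution is the minimax rate. Write $\Omega^{-1}=(\omega^{tu})$. For $D$ regressors and smoothness $s$, define

$$I_k=\sum_{t,u=1}^n\omega^{tu}e^{-\delta^2k^2|t-u|},\qquad r_n^2=\min_{M=0,1,\dots}\Big\{(M+1)^{-2s}+\sum_{k=1}^M\frac{k^{D-1}}{I_k}\Big\}. \tag{2}$$

For the Markov regressors of Assumption A1 and Gaussian errors independent of them, no estimator converges faster than $r_n$, whatever $\Omega$ is. Under Assumption A4, which places no bound on the condition number of $\Omega$, a two-step estimator attains $r_n$. General variational characterizations of minimax risk are known [8,18], but they leave the effect of the design and the covariance implicit. Formula (2) evaluates that effect.

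The second contribution is to show that pre-whitening can miss the optimal rate. Let a scalar reflecting diffusion and an Ornstein–Uhlenbeck error be sampled at intervals $n^{-1/2}$, and let $s=2$. Then $\psi(m)$ can be estimated with error of order $n^{-1/2}$, and we find the efficient variance. The local linear estimator and the estimator of [17] have conditional standard deviation at least of order $n^{-1/4}/\ln^2n$. For stationary errors and Markov regressors satisfying Assumption A5, we also determine the exact worst-case information loss of causal pre-whitening.

The parametric rate arises because increments of $Y$ measure the derivative of $m$. Hall and Yatchew [10] obtained such rates when derivatives are observed directly. Bolin and Wallin [3] and Datta and Stein [7] showed that a rough covariate can identify a *linear* slope under infill sampling. The parametric rates known for kernel estimators in continuous time [4] are of a different kind, since they refer to the time span and not to the number of observations.

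Section 2 states the assumptions and a supporting theorem. Section 3 defines the estimator and establishes its optimality. Section 4 treats pre-whitening, Section 5 gives applications and Section 6 summarizes. Proofs are in Appendix A.

## 2. A regression model with persistent regressors

We write $|x|$ for the maximum norm and $\|\cdot\|$ for Euclidean, operator and Lebesgue $L^2$ norms. The points $x_0\ne x_1$ are fixed in $(0,1)^D$. Positive constants $c,C$ may change from line to line, but never depend on $n$, $\delta$, $\Omega$ or $m$. The symbol $\asymp$ means equality up to such constants.

**Assumption A1.** For each $n$, $\{X_t\}$ is a stationary reversible Markov chain on $[0,1]^D$. Its marginal density satisfies $c\le f\le C$ and $|f(x)-f(y)|\le C|x-y|$. For some $\delta\in(0,1]$, with $\delta_j=\min\{1,\delta\sqrt{|j|}\}$, its $j$-step transition densities satisfy

$$c\,\delta_j^{-D}1\{|x-y|\le\delta_j\}\le p_j(x,y)\le C\delta_j^{-D}e^{-c|x-y|/\delta_j},\qquad j\ge1 .$$

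**Assumption A2.** $U$ is independent of $\{X_t\}$, and $U=P\varepsilon$ with $P$ nonrandom and nonsingular, $E(\varepsilon)=0$ and $E(\varepsilon\varepsilon')$ the identity. We put $A=P^{-1}$, so that $\Omega^{-1}=A'A$.

**Assumption A3.** $m$ belongs to a fixed ball $\mathcal M$, centered at zero, of the Hölder space of order $s>0$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded, and those of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$.

With $\delta=1$, A1 includes independent regressors. With $\delta^2=\Delta$, it includes reflecting diffusions sampled at intervals $\Delta$ (Section 5.2).

For the next assumption, extend $z\in\mathbb R^n$ by $z_t=0$ for $t\notin\{1,\dots,n\}$ and write

$$(Az)_t=\sum_{0<|j|\le n}w_{tj}(z_t-z_{t-j}). \tag{3}$$

Every matrix has such a representation: take $w_{tj}=-A_{t,t-j}$ for the off-diagonal entries and let $w_{tn}$ be the row sum. Any representation may be used. Put

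$$\bar w_j=\max_t|w_{tj}|,\qquad \bar I_k=n\Big(\sum_j\bar w_j\min\{1,k\delta_j\}\Big)^2,\qquad \kappa_n=1+\sup_{k\ge1}\bar I_k/I_k .$$

**Assumption A4.** There is a sequence $b=b_n\le\delta$ of integer powers of $1/2$ such that:

1. $\kappa_n^2\,(b^{-D}+\delta^{-2})(\ln n)^{D+8}/n\to0$;
2. $b^{2s}\sup_{k\ge1}I_k\to0$.

The number $\kappa_n$ measures cancellation and inhomogeneity in (3). It is bounded in all the models of Section 5. In that case A4.1 asks only that $n$ exceed, by a logarithmic factor, both the mixing time $\delta^{-2}$ and the number of cells of side $b$. For independent data with unit error variance, A4 reduces to $s>D/2$.

Let $\mathcal V$ be the space of functions that are polynomials of degree at most $\lceil s\rceil-1$ on each dyadic cell of side $b$. For $g\in L^2$ put $\mu(g)=\int gf$, $g(X)=(g(X_1),\dots,g(X_n))'$ and

$$\hat{\mathcal I}(g)=g(X)'\Omega^{-1}g(X),\qquad \mathcal I(g)=E\hat{\mathcal I}(g).$$

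For Gaussian errors, $\mathcal I(g)$ is the Fisher information in the direction $g$. Let $\phi_\nu$, $\nu\in\{0,1,\dots\}^D$, be the orthonormal basis of products of the functions $1$ and $\sqrt2\cos(\pi lx)$, $l\geq1$. Write $g_\nu=\int g\phi_\nu$.

**Theorem 1.** *Assume A1.*

*(a) For every positive definite $\Omega$ and every $g\in L^2$,*

$$\mathcal I(g)\asymp I_0\,\mu(g)^2+\sum_{\nu\ne0}I_{|\nu|}\,g_\nu^2 .$$

*(b) If A4.1 holds, then $\sup_{0\ne g\in\mathcal V}|\hat{\mathcal I}(g)/\mathcal I(g)-1|=o_p(1)$.*

Part (b) uses blocking and a matrix Bernstein inequality, as in Chen and Christensen [5]. A direct use of that method involves the product of the dimension and the mixing time, as well as the conditioning of $\Omega$. Working with increments and occupation counts replaces the product by a sum and the conditioning by $\kappa_n$.

## 3. Two-step estimation: minimax rate and asymptotic normality

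We apply GLS first and smooth afterwards. Let $K$ be infinitely differentiable with compact support, with $\int K=1$ and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. With $\vec y=(Y_1,\dots,Y_n)'$, define

$$\tilde m=\arg\min_{g\in\mathcal V}\|A(\vec y-g(X))\|^2,\qquad \hat m(x)=\int h^{-D}K\Big(\frac{y-x}h\Big)\tilde m(y)\,dy. \tag{4}$$

Set $\tilde m=0$ if the minimizer is not unique, and put $\hat\psi=\hat m(x_1)-\hat m(x_0)$. Apart from the choice of $b$ and $h$, the estimator does not use the law of the regressors.

**Theorem 2.** *Assume A1–A3.*

*(a) If $U$ is Gaussian, then for every $n$ and every $\Omega$,*

$$\inf_{\check\psi}\sup_{m\in\mathcal M}\Pr\big(|\check\psi-\psi(m)|\ge c\,r_n\big)\ge\tfrac14,$$

*where the infimum is over all estimators.*

*(b) Suppose that A4 holds and $r_n\to0$. Let $h=1/M_n$, where $M_n$ attains the minimum in (2). Then $\hat\psi-\psi(m)=O_p(r_n)$ uniformly over $\mathcal M$, whether or not $U$ is Gaussian.*

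As $k\delta\to\infty$, $I_k$ tends to $\operatorname{tr}\Omega^{-1}$. The high frequencies in (2) therefore give a variance of the familiar form $1/(h^D\operatorname{tr}\Omega^{-1})$. The frequencies below $1/\delta$ are negligible for a fixed process with a well-conditioned covariance. Under persistence they can dominate.

The next result concerns constants. For $\ell\in L^2$, which may depend on $n$, let

$$\sigma_n^2=\sup_{g\in L^2}\frac{(\int\ell g)^2}{\mathcal I(g)},\qquad \tilde\sigma_n^2=\sup_{g\in\mathcal V}\frac{(\int\ell g)^2}{\mathcal I(g)}\le\sigma_n^2 .$$

Thus $\sigma_n^2$ is the Gaussian Cramér–Rao bound for $\int\ell m$. Note that $\hat\psi=\int\ell\tilde m$ when $\ell$ is the difference of the two kernels in (4).

**Theorem 3.** *Assume A1–A4.*

*(a) Suppose that the $\varepsilon_t$ are independent with $E|\varepsilon_t|^3\le C$, and that $\int\ell=0$ and $\tilde\sigma_n>0$. Then, uniformly over $\mathcal M$,*

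$$\int\ell\tilde m-\int\ell m=\tilde\sigma_nZ_n+o_p(\sigma_n),\qquad Z_n\xrightarrow{d}N(0,1).$$

*(b) Suppose that $U$ is Gaussian and the law of the regressors is known. Let $\mathcal R_n$ be the minimax risk over $\mathcal M$, allowing randomized rules, in any decision problem with loss in $[0,1]$. Let $\mathcal R_n^*(\chi)$ be the corresponding risk when one observes the Gaussian process indexed by $g\in L^2$ with mean $\mathcal I(g,m)$ and covariance $\mathcal I(\cdot,\cdot)/\chi$. There is a sequence $\eta_n\to0$, the same for all decision problems, such that*

$$\mathcal R_n^*(1+\eta_n)-\eta_n\le\mathcal R_n\le\mathcal R_n^*(1-\eta_n)+\eta_n .$$

Here $\mathcal I(\cdot,\cdot)$ is the bilinear form associated with $\mathcal I$.

## 4. The limits of pre-whitening

In this section the errors are stationary with spectral density $S$, normalized so that $E(U_0U_j)=(2\pi)^{-1}\int_{-\pi}^\pi e^{ij\lambda}S(\lambda)\,d\lambda$.

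**Theorem 4.** *Assume A1, A2 and $n\delta^2\ge1$, and allow $S$ to depend on $n$. Let $\check\psi=\sum_t\beta_tY_t$, with weights that depend on the data only through the regressors. Suppose that, with probability tending to one, $\sum_t|\beta_t|\le C$ and $\sum_t\beta_tg(X_t)=\psi(g)$ for all affine $g$. Then, with probability tending to one,*

$$\operatorname{Var}(\check\psi\mid X)\ge\frac cn\inf_{|\lambda|\le\pi}S(\lambda)\Big\{1+\frac{\lambda^2}{(\delta\ln n)^4}\Big\}.$$

Estimators with bounded total weight therefore pay for the low-frequency power of the errors. Section 5.2 applies this to the local linear estimator and the estimator of [17].

We next ask which error processes allow such a loss. The answer needs neither reversibility nor the density bounds of A1.

**Assumption A5.** $\{X_t\}_{t\in\mathbb Z}$ is a stationary Markov chain on any state space, independent of the errors. The operator $Tg(x)=E\{g(X_{-1})\mid X_0=x\}$ has spectral radius below one on the space $H$ of centered, square integrable functions of the state. Both $S$ and $1/S$ are integrable.

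Write $1/S(\lambda)=|a(e^{i\lambda})|^2$, with $a$ an outer function having real coefficients. If $L$ is the lag operator, then $a(L)$ is the causal whitening filter. Let $\rho$ be the supremum of the correlations between a finite linear combination of $\{U_t:t\le0\}$ and one of $\{U_t:t\ge1\}$.

We compare estimating equations by their information. Let $\mathcal G$ consist of the finite sums $\xi=\sum_jg_j(X_j)$ with $g_j\in H$, and let $\xi_t$ be $\xi$ shifted by $t$ periods. The instrument $\xi$ gives the equation $E[\xi_t\{Y_t-m(X_t)\}]=0$, whose long-run variance is $\|\xi\|_S^2=\sum_jE(\xi_0\xi_j)E(U_0U_j)$. The information of a class $\mathcal C$ of instruments in the direction $g\in H$ is the largest ratio of squared slope to variance,

$$J(g)=\sup_{0\ne\xi\in\mathcal C}\{E\,\xi g(X_0)\}^2/\|\xi\|_S^2 .$$

We write $J_W$ when $\xi$ may involve only $X_0$, which is working independence. We write $J_P$ when it may involve $X_0,X_1,\dots$, and $J_G$ when $\mathcal C=\mathcal G$. Clearly $J_W\le J_P\le J_G$.

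**Theorem 5.** *Assume A5.*

*(a) $J_P(g)=E[\{a(T)g\}(X_0)^2]$ and $J_G(g)=E[\{a(L)g(X_0)\}^2]$.*

*(b) Fix $S$, and take suprema over all chains allowed by A5 and all nonzero $g\in H$. Then*

$$\sup\frac{J_G}{J_P}=\sup\frac{J_P}{J_W}=\frac1{1-\rho^2},\qquad \frac1{1-\rho^2}\le\sup\frac{J_G}{J_W}\le\frac{1+3\rho^2}{1-\rho^2}.$$

*All three suprema are infinite when $\rho=1$.*

By (a), $J_G$ is the information of GLS, and $J_P$ is that of the pre-whitened equations $E[\varphi(X_t)\,a(L)\{Y_t-m(X_t)\}]=0$, $\varphi\in H$. Suppose that the chain is reversible and $g$ is a normalized eigenfunction with eigenvalue $r$. Then $1/J_W$, $1/J_P$ and $1/J_G$ are the arithmetic, geometric and harmonic means of $S$ under the Poisson kernel at $r$.

By (b), the worst-case loss from pre-whitening is within a factor four of the worst-case loss from ignoring the covariance. Both are finite exactly when $\rho<1$, the condition of Helson and Szegő [11]. Equivalently, the product of the averages of $S$ and $1/S$ over an arc is bounded over all arcs [12]. This holds for fractional noise with $|d|<1/2$. In contrast, the worst-case loss of least squares over unrestricted designs is governed by the extreme eigenvalues of $\Omega$ [2], and is unbounded for such noise when $d\ne0$.

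## 5. Selected applications

### 5.1. Autoregressive, fractional and random effects errors

Put $\gamma_k=\min\{1,\delta^2k^2\}$. In the following table $p$ and $d$ are fixed, and all other parameters may depend on $n$.

| Errors | Order of $I_k$, $k\ge1$ |
|---|---|
| Stationary causal AR($p$): $a(L)U_t=\sigma e_t$, $a(0)=1$ | $n\sigma^{-2}\{a(1)^2+\gamma_k\}$ |
| $(1-L)^dU_t=\sigma e_t$, with $U_t=0$ for $t\le0$, $0<d\le1$, $d\ne1/2$ | $n\sigma^{-2}\gamma_k^{\min\{2d,1\}}$ |
| $\sigma e_t$ plus uncorrelated effects of variance $\sigma_c^2$ on $n/J$ consecutive groups of size $J\ge2$ | $n\sigma^{-2}\{\vartheta^2+\min(1,J\gamma_k)\}$ |

Here $e_t$ is unit white noise and $\vartheta^2=\sigma^2/(\sigma^2+J\sigma_c^2)$.

**Proposition 1.** *Let $n\delta^2\ge1$. In each of these models, for large $n$, $I_k$ has the order shown, uniformly in $k$, and $A$ and (3) can be chosen so that $\kappa_n=O(1)$. Hence A4 holds if $\delta\ge n^{-\zeta}$ and $n/\sigma^2\le n^{\zeta'}$ for constants $\zeta<1/\max\{2,D\}$ and $\zeta'<2s/D$.*

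The autoregressive roots may approach the unit circle at any speed.

### 5.2. Frequently sampled diffusions

Let $X_t$ be the value at time $t\Delta$ of a stationary reflecting diffusion on $[0,1]^D$ with generator $g\mapsto(2f)^{-1}\operatorname{div}(\varsigma^2f\nabla g)$, where $f$ and $\varsigma$ are fixed, positive and Lipschitz. Reflection unfolds this process to a uniformly elliptic diffusion on $\mathbb R^D$. The transition density of the latter at time $u$ is bounded above and below by expressions of the form $Cu^{-D/2}e^{-c|x-y|^2/u}$ [1,20]. Folding back gives A1 with $\delta^2=\Delta$.

Let $U_t$ be an independent Ornstein–Uhlenbeck process of unit variance, sampled at the same times. It is a Gaussian AR(1) process with coefficient $\rho=e^{-\theta\Delta}$, for a fixed $\theta>0$.

**Corollary 1.** *Let $\Delta=n^{-\alpha}$, with $0<\alpha<\min\{1,2/D\}$ and $s>(1+\alpha)D/2$. The minimax rate for $\psi(m)$ satisfies*

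$$r_n^2\asymp\Big(\frac\Delta n\Big)^{2s/(2s+D)}+\begin{cases}n^{-1},&D=1,\\ n^{-1}\ln n,&D=2,\\ n^{-2s/(2s+D-2)},&D\ge3.\end{cases}$$

When the second term dominates, the problem behaves as if it had two fewer dimensions.

**Corollary 2.** *In Corollary 1 let $D=1$, $x_0<x_1$ and $\alpha>1/(2s)$. Take $b$ as in A4, and any $h$ with $h/\Delta\to\infty$ and $nh^{2s}\to0$.*

*(a) Uniformly over $\mathcal M$,*

$$\sqrt n\,\{\hat\psi-\psi(m)\}\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=2\theta\int_{x_0}^{x_1}\frac{dx}{\varsigma^2(x)f(x)} .$$

*(b) For every bounded, continuous, even loss $W\ge0$ that is nondecreasing on $[0,\infty)$,*

$$\liminf_n\inf_{\check\psi}\sup_{m\in\mathcal M}EW\big(\sqrt n\{\check\psi-\psi(m)\}\big)\ge EW\big(N(0,\Sigma)\big).$$

*(c) Part (a) remains true if the first step in (4) minimizes $\sum_{t\ge2}\{Y_t-Y_{t-1}-g(X_t)+g(X_{t-1})\}^2$, with the additive constant fixed arbitrarily. This version requires no knowledge of $\theta$, $\varsigma$ or $f$.*

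*(d) Let $\check\psi$ be computed from the local linear estimator, or from the two-step estimator of [17] with the true $\Omega$ and any factorization satisfying condition 2 of their Theorem 3. Suppose that the kernel is bounded, nonnegative, compactly supported and bounded away from zero near the origin. Suppose also that the bandwidths tend to zero and exceed $n^{-1+\eta}$ for some $\eta>0$. Then, with probability tending to one,*

$$\operatorname{Var}(\check\psi\mid X)\ge c\,n^{-1+\alpha}/\ln^4n .$$

*The same holds if the second step of [17] is repeated any fixed number of times.*

The gain concerns differences of $m$. Since $I_0\asymp n\Delta$, the level of $m$ cannot be estimated faster than $(n\Delta)^{-1/2}$, even if $m$ is known to be constant.

## 6. Summary

For diffusion-like regressors and Gaussian errors, formula (2) bounds the minimax rate from below for every covariance matrix, and GLS followed by smoothing attains it under A4. The covariance can then be worth a power of $n$, and pre-whitening can fail to collect this gain. Under A5, the worst-case loss of causal pre-whitening is determined by the correlation between the past and the future of the errors.

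We do not claim that (2) is attained when A4 fails, for example over a bounded time span. The regressors are strictly exogenous and the smoothness is known. Except in Corollary 2(c), so is $\Omega$.

## Appendix A

For $r>0$ let $\mathcal E_r(g)=\sum_\nu\min\{1,r^2|\nu|^2\}g_\nu^2$. This is nondecreasing in $r$, and $\mathcal E_{lr}\le l^2\mathcal E_r$ for $l\ge1$. For $r\le1$,

$$\iint_{|x-y|\le r}\{g(x)-g(y)\}^2dx\,dy\asymp r^D\mathcal E_r(g), \tag{A.1}$$

and the upper bound persists for $r>1$. To see this, extend $g$ evenly and with period 2 in each coordinate. Folding onto the cube does not increase distances and has bounded multiplicity on cubes of side 2. The left side is therefore comparable to $\int_{[-1,1]^D}\int_{|u|\le r}\{g(x+u)-g(x)\}^2du\,dx$, and Parseval's identity gives (A.1).

Since $c\le f\le C$, for $r\le1$ we have

$$\|g\|^2\le C\mathcal E_1(g)\le Cr^{-2}\mathcal E_r(g)\quad\text{if }\mu(g)=0\text{ or }\textstyle\int g=0. \tag{A.2}$$

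Assumption A1 and (A.1) give

$$E\{g(X_t)-g(X_{t-j})\}^2\asymp\mathcal E_{\delta_j}(g). \tag{A.3}$$

For the upper bound, sum over the shells $(l-1)\delta_j\le|x-y|\le l\delta_j$ and use $\sum_le^{-cl}l^{D+2}<\infty$. Finally, A1 and a union bound show that, with probability at least $1-n^{-10}$,

$$|X_t-X_u|\le C_1\delta_{t-u}\ln n\quad\text{for all }t,u\le n. \tag{A.4}$$

**Proof of Theorem 1(a).** Since $\mathcal I(g)=I_0\mu(g)^2+\mathcal I(g-\mu(g))$, we may take $g$ in $H=\{g:\mu(g)=0\}$, with inner product $\langle g,u\rangle=\mu(gu)$. The transition operator $T$ is self-adjoint on $H$, and (A.3) gives $\langle g,(1-T)g\rangle\asymp\mathcal E_\delta(g)$.

Partition $[0,1]^D$ into cubes $Q$ with side in $[\delta/2,\delta]$. By A1,

$$2\langle g,(1+T)g\rangle=E\{g(X_1)+g(X_2)\}^2\ge c\delta^{-D}\sum_Q\iint_{Q\times Q}\{g(x)+g(y)\}^2\ge c\|g\|^2 .$$

Hence $\Gamma=(1-T)(1+T)^{-1}$ satisfies

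$$\langle g,\Gamma g\rangle\asymp\mathcal E_\delta(g)=\sum_{\nu\neq0}\gamma_{|\nu|}g_\nu^2,$$

and it is invertible by (A.2).

Multiplication by $f$ maps $H$ onto the functions with zero integral. Both $f$ and $1/f$ are bounded and Lipschitz. So (A.1) and (A.2) give $\mathcal E_\delta(fu)\le C\{\mathcal E_\delta(u)+\delta^2\|u\|^2\}\le C\mathcal E_\delta(u)$ for $u\in H$, and likewise the reverse inequality. Therefore

$$\langle g,\Gamma^{-1}g\rangle=\sup_{u\in H}\frac{(\int gfu)^2}{\langle u,\Gamma u\rangle}\asymp\sum_{\nu\ne0}g_\nu^2/\gamma_{|\nu|}.$$

The Poisson kernel identity reads

$$\sum_{j\in\mathbb Z}T^{|j|}e^{ij\lambda}=\big(\Gamma\cos^2\tfrac\lambda2+\Gamma^{-1}\sin^2\tfrac\lambda2\big)^{-1}. \tag{A.5}$$

For positive invertible operators $B_1,B_2$,

$$\langle g,(B_1+B_2)^{-1}g\rangle=\min_{g=u+u'}\{\langle u,B_1^{-1}u\rangle+\langle u',B_2^{-1}u'\rangle\}.$$

The map $g\mapsto(g_\nu)_{\nu\ne0}$ is a bijection from $H$ onto the square summable sequences, so after inserting the two comparisons above we may minimize coordinatewise. The quadratic form of (A.5) is thus comparable, uniformly in $\lambda$, to

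$$\sum_{\nu\ne0}g_\nu^2\big(\gamma_{|\nu|}\cos^2\tfrac\lambda2+\gamma_{|\nu|}^{-1}\sin^2\tfrac\lambda2\big)^{-1}.$$

Integrating the quadratic form of (A.5) against the nonnegative function $(2\pi)^{-1}\sum_{t,u}\omega^{tu}e^{i(t-u)\lambda}$ gives $\mathcal I(g)$. The same integral gives $I_k$ when $T$ is the scalar $e^{-\delta^2k^2}$, in which case $\Gamma=\tanh(\delta^2k^2/2)\asymp\gamma_k$. This proves (a). $\square$

Since $\tanh$ is increasing and concave on $[0,\infty)$, the last representation also gives

$$(k/l)^2\le I_l/I_k\le(l/k)^2,\qquad 1\le k\le l. \tag{A.6}$$

**Proof of Theorem 1(b).** Let $\mathcal V_0=\{g\in\mathcal V:\mu(g)=0\}$ and $N=b^{-D}+\delta^{-2}$. Put $\Lambda=CN(\ln n)^{D+4}$ and $\tau=\lceil C\delta^{-2}\ln n\rceil$, with sufficiently large constants. By A4.1, both are at most $n$ for large $n$.

Since $p_j\ge c$ for $j\ge\delta^{-2}$, Doeblin's bound shows that after $\tau$ or more steps, from any starting point, the chain is within $n^{-10}$ of stationarity in total variation. Write $\nabla_jg_t=z_t-z_{t-j}$, where $z$ is $g(X)$ extended by zeros. The proof has four steps.

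*Step 1: occupation counts.* From any starting point, the expected number of visits to a given cell of side $b$ in $\tau$ steps is at most

$$Cb^D\sum_{j\le\tau}\delta_j^{-D}\le Cb^D(\delta^{-2}+\delta^{-D})\ln n\le q:=\lceil Cb^DN\ln n\rceil .$$

By Markov's inequality and the strong Markov property (Khas'minskii's argument), the probability of at least $2lq$ visits is at most $2^{-l}$. Take $l\asymp\ln n$ and apply a union bound over cells and time intervals.

We obtain an event $G$, of probability at least $1-2n^{-10}$, on which (A.4) holds and

$$\sum_{t\in B}\varphi(X_t)\le CN\ln^2n\int\varphi \tag{A.7}$$

for every interval $B\subset\{1,\dots,n\}$ of length at most $\tau$ and every $\varphi\ge0$ that is constant on cells. By equivalence of norms on polynomials, (A.7) also holds for $\varphi=u^2$ with $u\in\mathcal V$.

*Step 2: increments within a block.* We show that on $G$, for all such $B$, all $0<|j|\le n$ and all $g\in\mathcal V_0$,

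$$\sum_{t\in B}(\nabla_jg_t)^2\le\Lambda\,\mathcal E_{\delta_j}(g). \tag{A.8}$$

Let $r\ge b$ be the largest power of $1/2$ not exceeding $\delta_j$. Let $Q(x)$ be the dyadic cube of side $r$ containing $x$, and $\bar g(x)$ the average of $g$ over it. Then $g-\bar g\in\mathcal V$, and $\|g-\bar g\|^2\le C\mathcal E_{\delta_j}(g)$ by (A.1). So (A.7) bounds the contribution of $g-\bar g$ to (A.8). It remains to treat $\bar g$.

First let $1\le t-j\le n$, and put $R=(C_1\ln n+2)\delta_j$. By (A.4) and Jensen's inequality, $\{\bar g(X_t)-\bar g(X_{t-j})\}^2\le\varphi(X_t)$, where

$$\varphi(x)=r^{-2D}\int_{Q(x)}\int_{|y-y'|\le R}\{g(y)-g(y')\}^2dy'\,dy .$$

This function is constant on cells, and $\int\varphi\le C(\ln n)^{D+2}\mathcal E_{\delta_j}(g)$ by (A.1). So (A.7) applies again.

There are at most $|j|$ other indices $t$, and each contributes $\bar g(X_t)^2$. If $\delta_j=1$, use (A.7) and (A.2). Otherwise $|j|=\delta_j^2/\delta^2$. By (A.1), the squared difference between the averages of $g$ over a dyadic cube of side $u\ge r$ and over its parent is at most

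$$Cu^{-D}\mathcal E_{2u}(g)\le C(r^{-2}+r^{-D})\mathcal E_r(g).$$

Telescoping over the $O(\ln n)$ scales, and using (A.2) for the overall average, gives

$$|j|\sup\bar g^2\le C|j|(r^{-2}+r^{-D})\ln^2n\;\mathcal E_r(g)\le CN\ln^2n\;\mathcal E_{\delta_j}(g).$$

This proves (A.8).

*Step 3: concentration at each pair of lags.* Cut $\{1,\dots,n\}$ into consecutive blocks $B$ of length $\tau$, the last possibly shorter. Let $Z_{Bj}$ be the matrix of the map $g\mapsto(\nabla_jg_t)_{t\in B}$ in a basis of $\mathcal V_0$ that is orthonormal for $\mathcal E_{\delta_j}$.

On $G$ we have $\|Z_{Bj}\|^2\le\Lambda$. We always have $\|Z_{Bj}\|^2\le Cn^3$, because $\sup g^2\le Cb^{-D}\delta^{-2}\mathcal E_{\delta_j}(g)$. By (A.2), (A.3) and $|j|\delta_j^{-2}\le n$,

$$\Big\|\sum_BE(Z_{Bj}'Z_{Bj})\Big\|\le Cn .$$

Fix lags $j,l$ with $\bar w_j\bar w_l>0$. Put $M_B=Z_{Bj}'D_BZ_{Bl}$, where $D_B$ is diagonal with entries $w_{tj}w_{tl}/(\bar w_j\bar w_l)$. Let $M_B^\circ=M_B$ if both $\|Z_{Bj}\|^2$ and $\|Z_{Bl}\|^2$ are at most $\Lambda$, and let $M_B^\circ=0$ otherwise. This truncation changes nothing on $G$, and changes $\sum_BEM_B$ by $O(n^{-6})$. Moreover,

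$$\|M_B^\circ\|\le\Lambda,\qquad M_B^\circ M_B^{\circ\prime}\le\Lambda Z_{Bj}'Z_{Bj},\qquad M_B^{\circ\prime}M_B^\circ\le\Lambda Z_{Bl}'Z_{Bl}.$$

The matrix $M_B^\circ$ depends only on the times in $B^*=\{B\cup(B-j)\cup(B-l)\}\cap\{1,\dots,n\}$. Each $B^*$ is within distance $\tau$ of a bounded number of the others. So the blocks fall into a bounded number of classes, within each of which the sets $B^*$ are more than $\tau$ apart.

Within a class, the joint law of the vectors $(X_t)_{t\in B^*}$ is within $2n^{-9}$ of the product of their laws in total variation. Indeed, split the union of the sets $B^*$ at every gap longer than $\tau$. Both laws are within $n^{-9}$ of the law that makes the resulting pieces independent.

We use the matrix Bernstein inequality [22, Theorem 1.6]. If $F_i$ are independent centered $d_1\times d_2$ matrices with $\|F_i\|\le R_0$, and both $\|\sum EF_iF_i'\|$ and $\|\sum EF_i'F_i\|$ are at most $v_0$, then

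$$\Pr\Big(\Big\|\sum F_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v_0+R_0x/3}\Big).$$

Apply it in each class, with $R_0=2\Lambda$, $v_0=Cn\Lambda$ and $d_1=d_2\le Cn$. A union bound over the at most $4n^2$ pairs of lags shows that, with probability tending to one,

$$\Big\|\sum_B(M_B-EM_B)\Big\|\le C\sqrt{n\Lambda}\,\ln n\quad\text{for all }j,l. \tag{A.9}$$

Let $e=A1_n/\|A1_n\|$, where $1_n$ is the vector of ones. The linear forms $g\mapsto\sum_{t\in B}e_t(w_{tj}/\bar w_j)\nabla_jg_t$ on $\mathcal V_0$ have mean zero and norm at most $(\sum_{t\in B}e_t^2)^{1/2}\|Z_{Bj}\|$. The same argument, with $R_0=2\sqrt\Lambda$ and $v_0=\Lambda$, shows that their sum over $B$ has norm at most $C\sqrt\Lambda\ln n$ for all $j$, with probability tending to one.

*Step 4: summing over lags.* Put $\mathcal N(g)=\sum_j\bar w_j\mathcal E_{\delta_j}(g)^{1/2}$. Group the lags into $O(\ln n)$ dyadic ranges of $|j|$. Within a range the numbers $\delta_j$ are comparable. The Cauchy–Schwarz inequality over ranges, followed by part (a), gives

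$$\mathcal N(g)^2\le C\frac{\ln n}n\sum_{\nu\ne0}\bar I_{|\nu|}g_\nu^2\le C\frac{\kappa_n\ln n}n\,\mathcal I(g).$$

Now use (3), (A.8), (A.9) and A4.1. With probability tending to one, uniformly over $g\in\mathcal V_0$,

$$|\hat{\mathcal I}(g)-\mathcal I(g)|\le C\sqrt{n\Lambda}\,\ln n\;\mathcal N(g)^2=o(1)\,\mathcal I(g),$$

$$|e'Ag(X)|+\max_t|(Ag(X))_t|\le C\sqrt\Lambda\,\ln n\;\mathcal N(g)=o(1)\,\mathcal I(g)^{1/2}. \tag{A.10}$$

For a constant $u$, we have $\mathcal I(u+g)=u^2I_0+\mathcal I(g)$ and $\hat{\mathcal I}(u+g)=u^2I_0+2u\sqrt{I_0}\,e'Ag(X)+\hat{\mathcal I}(g)$. This proves (b). $\square$

**An expansion of the estimator.** Assume A1–A4. Let $m^b\in\mathcal V$ be the piecewise Taylor polynomial of $m$, shifted by a constant so that $\mu(m-m^b)=0$. By Theorem 1(a) and A4.2, uniformly over $\mathcal M$,

$$\sup|m-m^b|\le Cb^s,\qquad \mathcal I(m-m^b)\le Cb^{2s}\sup_{k\ge1}I_k\to0. \tag{A.11}$$

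With probability tending to one, $\hat{\mathcal I}$ is positive definite on $\mathcal V$. There is then a $g_\ell\in\mathcal V$ such that $\beta=Ag_\ell(X)$ satisfies $\beta'Ag(X)=\int\ell g$ for all $g\in\mathcal V$. The normal equations give $\int\ell\tilde m=\beta'A\vec y$, so

$$\int\ell\tilde m-\int\ell m=\beta'AU+\beta'A(m-m^b)(X)-\int\ell(m-m^b). \tag{A.12}$$

By Theorem 1(b),

$$\|\beta\|^2=\sup_{g\in\mathcal V}\frac{(\int\ell g)^2}{\hat{\mathcal I}(g)}=\{1+o_p(1)\}\tilde\sigma_n^2 .$$

The last two terms of (A.12) are bounded in absolute value by $\|\beta\|\hat{\mathcal I}(m-m^b)^{1/2}$ and $\sigma_n\mathcal I(m-m^b)^{1/2}$. By (A.11) both are $o_p(\sigma_n)$, uniformly over $\mathcal M$. The first term is $\beta'\varepsilon$, which has conditional mean zero and conditional variance $\|\beta\|^2$.

**Proof of Theorem 2.** Write $v(M)=\sum_{k=1}^Mk^{D-1}/I_k$.

(a) For $x,y\in(0,1)$ we have $1+2\sum_{l=1}^M\cos(\pi lx)\cos(\pi ly)=M1\{x=y\}+O(1)$. Hence $\sum_{1\le|\nu|\le M}\psi(\phi_\nu)^2\sim2M^D$. This sum is already positive for $M=1$, so it is of order $M^D$ for all real $M\ge1$.

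It follows that, for some fixed $\eta\in(0,1)$, the shell $\eta M<|\nu|\le M$ contributes at least $cM^D$ for all $M\ge1$. Summing over the shells with outer radii $M,\eta M,\eta^2M,\dots$ and using (A.6) gives

$$\sum_{1\le|\nu|\le M}\psi(\phi_\nu)^2/I_{|\nu|}\asymp v(M).$$

For an integer $M\ge1$, let

$$g=u\sum_{1\le|\nu|\le M}\frac{\psi(\phi_\nu)}{I_{|\nu|}}\{\phi_\nu-\mu(\phi_\nu)\},\qquad u=c\min\{v(M)^{-1/2},\,M^{-s}/v(M)\}.$$

The Hölder norm of $g$ is at most $CuM^sv(M)$, and $\mathcal I(g)\le Cu^2v(M)$ by Theorem 1(a). For small $c$ we thus have $g\in\mathcal M$, $\mathcal I(g)\le1$ and $\psi(g)^2\asymp\min\{v(M),M^{-2s}\}$.

The Kullback–Leibler divergence between the laws of the data under $m=g$ and $m=0$ is $\mathcal I(g)/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So under one of the two laws, any estimator errs by at least $\psi(g)/2$ with probability at least $1/4$.

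Let $M_*$ be the least $M\ge1$ with $v(M)\ge M^{-2s}$. Then $r_n^2\le M_*^{-2s}+v(M_*-1)$. The two terms on the right are the values of $\min\{v(M),M^{-2s}\}$ at $M=M_*$ and $M=M_*-1$, the second being zero if $M_*=1$. Choosing the larger gives $\psi(g)\ge cr_n$.

(b) Since $r_n\to0$, we have $M=M_n\to\infty$, and both kernels are eventually supported in the cube. Let $\ell$ be their difference. Then $\int\ell=0$ and $|\int\ell m-\psi(m)|\le Ch^s$. The smoothness of $K$ gives $|\ell_\nu|\le C(1+h|\nu|)^{-D-2}$. By Theorem 1(a) and (A.6),

$$\sigma_n^2\le C\sum_{\nu\ne0}\ell_\nu^2/I_{|\nu|}\le C\{v(M)+M^D/I_M\}\le Cv(M).$$

The result follows from (A.12). $\square$

**Proof of Theorem 3.** (a) Since $\int\ell=0$, $\beta$ is orthogonal to $e$. Thus $\beta=Ag(X)-e\,e'Ag(X)$ with $g=g_\ell-\mu(g_\ell)\in\mathcal V_0$. By (A.10) and Theorem 1(b), $\max_t|\beta_t|/\|\beta\|=o_p(1)$. The Berry–Esseen inequality, applied conditionally on $X$, gives $\beta'\varepsilon/\|\beta\|\xrightarrow{d}N(0,1)$. Take $Z_n=\beta'\varepsilon/\tilde\sigma_n$ in (A.12).

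(b) In each experiment, replace $m$ by $m^b$ in the law of the data, but not in the loss. For $\chi\le2$ this changes the law by at most $C\mathcal I(m-m^b)^{1/2}$ in total variation, which tends to zero uniformly by (A.11).

The Gaussian experiment then has a sufficient statistic that is normal in $\mathcal V$, with mean $m^b$ and precision $\chi\mathcal I$. In the regression experiment $X$ is ancillary and can be simulated. Given $X$, the statistic $\tilde m$ is sufficient and normal, with mean $m^b$ and precision $\hat{\mathcal I}$.

Choose $\eta_n\to0$ so slowly that $(1-\eta_n)\mathcal I\le\hat{\mathcal I}\le(1+\eta_n)\mathcal I$ on $\mathcal V$ with probability at least $1-\eta_n/2$, and that the two replacement errors total at most $\eta_n/2$. Adding independent normal noise turns a normal observation into one with any smaller precision. This gives both inequalities. $\square$

**Proof of Theorem 4.** Choose a coordinate in which $x_1-x_0$ equals some $d_0\ne0$. Let $z_t$ be that coordinate of $X_t$, and put $z_t=z_1$ for $t<1$. Then $\sum_t\beta_tz_t=d_0$.

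Let $q=\lceil c_0(\delta\ln n)^{-2}\rceil$, which is at most $n$ for large $n$, and put $\bar z_t=q^{-1}\sum_{j=0}^{q-1}z_{t-j}$. By (A.4), $|z_t-\bar z_t|\le C_1\sqrt{c_0}$. For small $c_0$, the bound on $\sum|\beta_t|$ gives $|\sum_t\beta_t\bar z_t|\ge|d_0|/2$.

This sum equals $\sum_u\bar\beta_uz_u$, where $\bar\beta_u=q^{-1}\sum_{j=0}^{q-1}\beta_{u+j}$ and $\beta$ is extended by zeros. At most $2n$ of the $\bar\beta_u$ are nonzero and $|z_u|\le1$. The Cauchy–Schwarz inequality and Parseval's identity therefore give

$$\frac{d_0^2}{8n}\le\sum_u\bar\beta_u^2\le C\int_{-\pi}^\pi\frac{|\sum_t\beta_te^{it\lambda}|^2}{1+q^2\lambda^2}\,d\lambda .$$

Compare this with $\operatorname{Var}(\check\psi\mid X)=(2\pi)^{-1}\int|\sum_t\beta_te^{it\lambda}|^2S(\lambda)\,d\lambda$. $\square$

**Proof of Theorem 5.** Let $E_-$, $E_+$ and $E_0$ denote conditional expectation given $\{X_t:t\le0\}$, $\{X_t:t\ge0\}$ and $X_0$. By the Markov property they map $\mathcal G$ into itself, and

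$$E_0=E_-+E_+-\mathrm{id}\quad\text{on }\mathcal G, \tag{A.13}$$

as one checks on each term $g(X_t)$. None of the three changes $E\,\xi g(X_0)$.

Decompose $\xi\in\mathcal G$ into martingale differences: $\xi=\sum_jL^jd_j$, where each $d_j$ is a function of $\{X_t:t\le0\}$ with zero mean given $\{X_t:t<0\}$. The $d_j$ vanish for large negative $j$, and by A5 they decay geometrically as $j\to\infty$. The process $\xi_t$ has the bounded spectral density $E|\sum_jd_je^{ij\lambda}|^2$, and

$$\|\xi\|_S^2=(2\pi)^{-1}\int E\Big|\sum_jd_je^{ij\lambda}\Big|^2S(\lambda)\,d\lambda. \tag{A.14}$$

(a) Put $\tilde\xi=a(L^{-1})^{-1}\xi$. Then $E\tilde\xi^2=\|\xi\|_S^2$ and $E\,\xi g(X_0)=E\{\tilde\xi\,a(L)g(X_0)\}$.

Let $\mathcal C$ be the class defining $J_P$ or $J_G$. It is invariant under $L^{-1}$, and $1/a$ is an outer function in the Hardy space $H^2$. By Beurling's theorem, polynomial multiples of $1/a$ approximate $1$ in $H^2$. Since spectral densities are bounded, the variables $\tilde\xi$, $\xi\in\mathcal C$, form a dense subset of the $L^2$ closure of $\mathcal C$.

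Hence $J(g)$ is the squared norm of the projection of $a(L)g(X_0)$ on that closure. For $J_G$ the projection is the variable itself. For $J_P$ it is $E_+a(L)g(X_0)=\{a(T)g\}(X_0)$.

(b) Let $F=(1-\rho^2)^{-1/2}$. By the definition of $\rho$, the projection that deletes the negative frequencies of a trigonometric polynomial has norm $F$ in $L^2(S)$. By duality it has the same norm in $L^2(1/S)$. Shifting or reflecting the cut does not change these norms.

*Upper bounds.* Let $\rho<1$. The operator $E_-$ deletes the terms with $j<0$ in (A.14). Expanding the $d_j$ in an orthonormal basis gives $\|E_-\xi\|_S\le F\|\xi\|_S$. Reversing time gives the same bound for $E_+$.

Replacing $\xi$ by $E_+\xi$ shows that $J_G\le F^2J_P$. If $\xi$ involves only $X_0,X_1,\dots$, then $E_-\xi=E_0\xi$, so $J_P\le F^2J_W$.

A nonzero bounded idempotent $\Pi$ on a Hilbert space satisfies $\|\Pi\|^2=1+\|\Pi-\Pi^*\|^2$, as is seen from its block form relative to its range and the orthogonal complement. Apply this in the completion of $(\mathcal G,\|\cdot\|_S)$. By (A.13), $\|E_0-E_0^*\|\le2(F^2-1)^{1/2}$. Hence

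$$J_G/J_W\le\|E_0\|^2\le1+4(F^2-1)=\frac{1+3\rho^2}{1-\rho^2}.$$

*Lower bounds.* Let $\{\epsilon_t\}$ be independent random signs and $X_t=(\epsilon_t,\dots,\epsilon_{t-N})$. This chain satisfies A5, since $T^{N+1}=0$ on $H$. Take $g(X_0)=\sum_{j=0}^Nu_j\epsilon_{-j}$.

Projecting an instrument on the linear span of the signs preserves its covariance with $g(X_0)$. It does not increase $\|\cdot\|_S$, because the remainder is uncorrelated with the projection at all lags. So it suffices to consider instruments $\sum_j\varphi_j\epsilon_{-j}$. Identifying sequences with trigonometric polynomials, we obtain

$$J(g)=\sup_\varphi\Big(\sum_j\varphi_ju_j\Big)^2\Big/\|\varphi\|^2_{L^2(S)},$$

where $\varphi$ is supported in $[0,N]$, $(-\infty,N]$ and $\mathbb Z$ for $J_W$, $J_P$ and $J_G$ respectively. Thus $J_G=\|u\|^2_{L^2(1/S)}$. Also $J\le\|u+u'\|^2_{L^2(1/S)}$ whenever $u'$ vanishes on the permitted support.

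Choose finite sequences $u,u'$ on opposite sides of a cut so that $\|u\|/\|u+u'\|$, in $L^2(1/S)$, is arbitrarily close to $F$, or arbitrarily large if $\rho=1$. Placing $u$ in $[0,N]$ and $u'$ in $(N,\infty)$ gives $\sup J_G/J_P\ge F^2$, and hence $\sup J_G/J_W\ge F^2$.

Next reflect the pair, placing $u$ in $[0,N]$ and $u'$ in $(-\infty,0)$, and let $N\to\infty$ with $u,u'$ fixed. Then $J_P\to J_G$, which gives $\sup J_P/J_W\ge F^2$. $\square$

**Proof of Proposition 1.** Let $z_1,\dots,z_n$ be a stationary Gaussian AR(1) sequence with unit variance and coefficient $r=e^{-\delta^2k^2}$. Then $I_k=E\|Az\|^2$ and $1-r\asymp\gamma_k$. Extend $z$ by zeros. Since $n\delta^2\ge1$, for $|j|\le n$,

$$\sum_{t=1}^nE(z_t-z_{t-j})^2\le2n\min\{1,|j|\gamma_k\}+|j|\le3n\min\{1,k\delta_j\}^2 .$$

Minkowski's inequality gives $I_k\le3\bar I_k$. It thus suffices to bound $\bar I_k$ from above and $I_k$ from below by the tabulated order.

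A row of $Az$ of the form $\sigma^{-1}\sum_{0\le j<t}a_jz_{t-j}$, with $a_0=1$, has second moment at least

$$\sigma^{-2}\max\Big\{1-r^2,\Big(\sum_{0\le j<t}a_jr^j\Big)^2\Big\}. \tag{A.15}$$

The first bound comes from conditioning on the past, and the second from the covariance with $z_t$.

*Autoregression.* Take $A$ lower triangular. For $t>p$ use $w_{tn}=a(1)/\sigma$ and $w_{tj}=-a_j/\sigma$, $1\le j\le p$. The first $p$ rows are normalized finite prediction errors. Their polynomials have no roots in the unit disk and their prediction variances are at least $\sigma^2$, so their entries are bounded by $2^p/\sigma$. Their row sums can be assigned to lag $p$, because $z_{t-p}=0$ for $t\le p$. Hence $\bar I_k\le Cn\sigma^{-2}\{a(1)^2+\gamma_k\}$. The lower bound follows from (A.15) and $|a(r)-a(1)|\le C\gamma_k$.

*Fractional errors.* The coefficients of $(1-L)^d$ satisfy $-Cj^{-1-d}\le a_j\le0$ for $j\ge1$, and $\sum_{j\ge1}|a_j|=1$. Take $w_{tj}=|a_j|$ for $1\le j<n$ and $w_{tn}=\sum_{j\ge n}|a_j|$, each divided by $\sigma$. Then

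$$\bar I_k\le n\sigma^{-2}\Big(\sum_{j\ge1}|a_j|\min\{1,\sqrt{j\gamma_k}\}\Big)^2\le Cn\sigma^{-2}\gamma_k^{\min\{2d,1\}}.$$

The lower bound follows from (A.15) and $\sum_{j<t}a_jr^j\ge(1-r)^d$.

*Random effects.* Let $\bar z_t$ be the mean of $z$ over the group containing $t$. Take $\sigma(Az)_t=\vartheta z_t+(1-\vartheta)(z_t-\bar z_t)$. Then $\bar I_k\le n\sigma^{-2}(\vartheta+2\min\{1,\sqrt{J\gamma_k}\})^2$. Also

$$\sigma^2\|Az\|^2=\vartheta^2\sum_tz_t^2+(1-\vartheta^2)\sum_t(z_t-\bar z_t)^2,$$

and the last sum has expectation of order $n\min\{1,J\gamma_k\}$.

Finally, A4 follows by taking $b\asymp n^{-u}$ with $\max\{\zeta,\zeta'/(2s),0\}<u<1/D$. $\square$

**Proof of Corollary 1.** Here $\sigma^2=1-\rho^2\asymp\Delta$ and $a(1)^2\asymp\Delta^2\le\gamma_k$. Proposition 1 gives A4 and $1/I_k\asymp(\Delta+k^{-2})/n$. Substitute this in (2) and apply Theorem 2. $\square$

**Proof of Corollary 2.** (a) Write $T=e^{-\Delta\mathcal L}$, where $\mathcal L$ has quadratic form $\mathcal D(g)=\frac12\int\varsigma^2f(g')^2$. Then

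$$\mathcal I(g)=\mu(g^2)+\frac{n-1}{1-\rho^2}\big\{(1-\rho)^2\mu(g^2)+2\rho\langle g,(1-T)g\rangle\big\}.$$

Since $1-\rho^2\sim2\theta\Delta$, we have $\mathcal I(g)/n\to\mathcal D(g)/\theta$ for each smooth $g$. Uniformly in $g$,

$$\mathcal I(g)\ge\{1-o(1)\}\frac n{\theta\Delta}\langle g,(1-T)g\rangle. \tag{A.16}$$

Let $\ell$ be the difference of the two kernels and put $u=\ell/f$, so that $\mu(u)=0$. From (A.16) and $(1-e^{-y})^{-1}\le1+1/y$,

$$n\sigma_n^2\le\{1+o(1)\}\,\theta\,\{\langle u,\mathcal L^{-1}u\rangle+\Delta\mu(u^2)\}.$$

Here $\Delta\mu(u^2)=O(\Delta/h)\to0$. Integration by parts and bounded convergence give

$$\langle u,\mathcal L^{-1}u\rangle=\sup_g\frac{(\int\ell g)^2}{\mathcal D(g)}=2\int_0^1\frac{(\int_0^x\ell)^2}{\varsigma^2(x)f(x)}\,dx\to\Sigma/\theta .$$

So $\limsup n\sigma_n^2\le\Sigma$.

Conversely, let $g$ be smooth and nonconstant. Using $g^b$ in the definition of $\tilde\sigma_n^2$, together with (A.11), gives $\liminf n\tilde\sigma_n^2\ge\theta\psi(g)^2/\mathcal D(g)$. The supremum of the right side over $g$ is $\Sigma$. Thus both $n\sigma_n^2$ and $n\tilde\sigma_n^2$ tend to $\Sigma$. The smoothing bias is $O(h^s)=o(n^{-1/2})$, so Theorem 3(a) gives the result.

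(b) For smooth nonconstant $g$ and fixed $u_0$, the functions $ug/\sqrt n$ with $|u|\le u_0$ eventually lie in $\mathcal M$. In the Gaussian experiment of Theorem 3(b) they form a normal location family, with information for $u$ tending to $\mathcal D(g)/\theta$. By the classical minimax theorem for a normal mean, its limiting minimax risk tends to $EW(N(0,\theta\psi(g)^2/\mathcal D(g)))$ as $u_0\to\infty$. Apply Theorem 3(b) and take the supremum over $g$.

(c) Let $A^\circ z=\sigma^{-1}(z_1,z_2-z_1,\dots,z_n-z_{n-1})'$, with $\sigma^2=1-\rho^2$. This is the case $d=1$ of Proposition 1, so it satisfies A4 with the same $b$. When $A^\circ$ is used in (4), the additive constant fits the first row exactly, and we obtain the estimator in (c).

The information form of $A^\circ$ also satisfies (A.16). So the algebraic identity (A.12) holds with $A^\circ$ and weights $\beta^\circ$, where $n\|\beta^\circ\|^2\le\Sigma+o_p(1)$, and its last two terms are $o_p(n^{-1/2})$.

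Since $\beta^\circ$ is orthogonal to $A^\circ1_n$, its first coordinate vanishes. The process $(U_t-U_{t-1})/\sigma$ has spectral density $|1-e^{i\lambda}|^2/|1-\rho e^{i\lambda}|^2\le1/\rho$. Hence

$$n\operatorname{Var}(\beta^{\circ\prime}A^\circ U\mid X)\le\Sigma+o_p(1).$$

Given $X$, both estimators are linear and unbiased for $\int\ell m$ when $m\in\mathcal V$, and GLS is the best such estimator. By the Gauss–Markov theorem, the conditional variance of $\beta^{\circ\prime}A^\circ U-\beta'AU$ is the difference of the two conditional variances, which is $o_p(1/n)$. So the two estimators differ by $o_p(n^{-1/2})$.

(d) Apply Theorem 1(b) with the identity covariance and cells of length $b'\asymp n^{-1+\eta'}$, where $0<\eta'<\min\{\eta,1/2\}$. With probability tending to one, every cell contains a number of regressors of order $nb'$.

Consider a local linear fit with bandwidth $h'\ge n^{-1+\eta}$ at any point of $[0,1]$. Since $b'/h'\to0$, its normalized design matrix has eigenvalues bounded away from zero. Its weights are therefore $O(1/(nh'))$ and are supported on $O(nh')$ observations. So local linear smoothing has uniformly bounded absolute row sums, and it reproduces affine functions.

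The second step of [17] smooths $\check m(X)+\bar A\{\vec y-\check m(X)\}$, where $\check m$ is the previous fit and $\bar A$ is $P^{-1}$ with each row divided by its diagonal entry. Their condition 2 bounds the absolute row sums of $\bar A$. For the Cholesky factor these sums are at most 2. By induction, any fixed number of steps satisfies the hypotheses of Theorem 4.

Since $S(\lambda)\asymp\Delta/(\Delta^2+\lambda^2)$ and $\delta^2=\Delta$, that theorem gives the lower bound $c/(n\Delta\ln^4n)$. $\square$
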